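# A Short Proof of the Monte-Carlo Pricing Theorem for Combinatorial Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Pennock gave a fully polynomial randomized approximation scheme (FPRAS) for the market maker price of a security in disjunctive normal form (DNF). It assumes a distribution that is within a constant factor $c$ of the market prices and supports efficient marginalization and sampling. We give a short, self-contained proof of their theorem under the same assumptions, with exact arithmetic and one misprint in the pseudocode corrected. A single application of Markov's inequality controls the numerator of the price, its denominator and their ratio together. For $k$ clauses and error $\epsilon\le 1$, the proof covers the original $4c^4k^4/\epsilon^2$ iterations and shows that $\lceil 16c^2k/\epsilon^2\rceil$ suffice.

## 1 Introduction

In a prediction market, traders bet on an event by buying a security that pays one dollar if the event occurs, and its price is read as a probability. Under Hanson's *logarithmic market scoring rule (LMSR)* [6], every outcome has a positive weight, and the price of an event is its fraction of the total weight. In a *combinatorial* market, such as one on all the matches of a knockout tournament, this is a ratio $N/D$ of two exponentially long sums, and computing it is #P-hard [3; 4].

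Xia and Pennock [11] showed that the price of a DNF security can be approximated efficiently, given a tractable distribution close to the prices. Their algorithm estimates $N$ by a weighted form of the method of Karp, Luby and Madras [8], and $D$ by ordinary importance sampling.

The analysis they outline has several layers. Chebyshev's inequality yields a lemma on importance sampling. The distribution induced by the sampler is then identified and checked against the hypothesis of that lemma, which is applied to each sum. This gives each estimate error $\epsilon$ with probability $3/4$. Deducing the same guarantee for the ratio takes a further stage, in which the error is reduced and the confidence is boosted.

**Our contribution.** We prove their main theorem, under its assumptions, from one property of the samples: *any two values that a sample can take differ by a factor of at most $c^2k$*. A one-line calculation turns this into a variance bound. That bound is strong enough to control the *sum* of the two relative errors, and the sum controls all three outputs. The proof needs no importance-sampling lemma, union bound or boosting, and it applies to a single run with the original number of iterations.

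For completeness, Sections 4 and 5 derive all the subroutines for tournaments from one recurrence. They are not needed for the main proof.

**Other related work in AI.** The algorithm is that of [11], and the double counting behind its unbiasedness comes from [8]. The closest variance analysis we know is by Owen, Maximov and Chertkov [9]. For the probability of a union of $k$ events, which is our numerator when $c=1$, they bound the relative variance by $(k-1)^2/(4k)$. They use an exact variance formula and a separate extremal lemma, and they do not analyze a ratio. We settle for a slightly weaker bound, obtained by the standard argument for the Bhatia–Davis inequality [1]. A sample size linear in $k$ is classical for DNF counting [8].

Xia [10] and Dworkin, Kearns and Xia [5] extend the approach to graphical models by reducing DNF queries to marginal queries. Burkhardt, Harris and Schmitt [2] give faster algorithms for product distributions.

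Our tools are thus classical, and what we add is a shorter route through them. The proceedings version of [11] omits its proofs. We have not seen its full version or the proofs in [5; 10], so our comparison is with the argument outlined in [11] and with [9].

## 2 Preliminaries

### 2.1 LMSR Prices

Let $\Omega$ be the set of valuations of a finite set of binary variables. Suppose $\vec q(\vec v)$ shares have been sold on outcome $\vec v\in\Omega$, and let $b>0$ be the liquidity. The *weight* of $\vec v$ is $f(\vec v)=e^{\vec q(\vec v)/b}$.

A security is a DNF formula $F=C_1\vee\cdots\vee C_k$. Write $S_j$ for the set of valuations that satisfy the clause $C_j$. The price of $F$ is
$$I_{\vec q}(F)=\frac ND,\qquad\text{where}\quad N=\sum_{\vec v\in S_1\cup\cdots\cup S_k}f(\vec v),\qquad D=\sum_{\vec v\in\Omega}f(\vec v).$$
The price of a single outcome is $I_{\vec q}(\vec v)=f(\vec v)/D$.

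We delete contradictory clauses and assume that at least one clause remains. Otherwise $N$ and the price are $0$, and $D$, which does not depend on $F$, can be estimated using any satisfiable one-clause formula.

### 2.2 Approximating Distributions

**Definition 1** ([11]) *A distribution $\pi$ on $\Omega$ is a* $c$-approximation *to $I_{\vec q}$ if, for some $d>0$ and all $\vec v\in\Omega$,*
$$\frac dc\,I_{\vec q}(\vec v)\le\pi(\vec v)\le dc\,I_{\vec q}(\vec v).$$

Such a $\pi$ is positive everywhere. Put $r(\vec v)=f(\vec v)/\pi(\vec v)$. Then $D/(dc)\le r(\vec v)\le Dc/d$, so
$$\max r\le c^2\min r.\tag{1}$$

### 2.3 Approximation Schemes

An estimate $\hat A$ of $A$ is *$\epsilon$-accurate* if $|\hat A-A|\le\epsilon A$. An FPRAS returns an $\epsilon$-accurate estimate with probability at least $3/4$, in time polynomial in $1/\epsilon$ and the input size. It is enough to consider $0<\epsilon\le1$.

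As the pseudocode in [11] presupposes, $c$ is known, $f(\vec v)$ can be evaluated in polynomial time, and real arithmetic and random choices with computed probabilities are exact.

## 3 The Algorithm and Its Analysis

We keep the step numbers of [11], where the number of iterations is $Z=4c^4k^4/\epsilon^2$. We omit a scaling factor that is divided out and later multiplied back in.

**Algorithm 1** (Xia and Pennock). *Input:* $\pi$, $\vec q$, $F$ and a positive integer $Z$.

1. Compute $\pi(S_1),\dots,\pi(S_k)$ and their sum $G$.
2. **for** $i=1$ to $Z$ **do**
3. &emsp;Draw $j$ with probability $\pi(S_j)/G$.
4. &emsp;Draw $\vec v$ from $\pi(\cdot\mid S_j)$.
5. &emsp;Count the number $n(\vec v)$ of clauses that $\vec v$ satisfies.
6. &emsp;Set $X_i=G\,r(\vec v)/n(\vec v)$.
7. &emsp;Draw $\vec w$ from $\pi$.
8. &emsp;Set $Y_i=r(\vec w)$.
9. **end**
10. **return** $\hat N=\frac1Z\sum_iX_i$, $\ \hat D=\frac1Z\sum_iY_i$ and $\hat N/\hat D$.

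In [11], step 8 is printed with an extra factor $G$, although the accompanying text prescribes ordinary importance sampling, as above. The next example shows that the factor is a misprint.

**Example 1** Let $\vec q=\vec 0$, let $\pi$ be uniform, and let $F$ be a single literal. The price is $1/2$, and Algorithm 1 always returns it. With the extra factor $G=1/2$, it would always return $1$. □

**Theorem 1** *Let $\pi$ be a $c$-approximation to $I_{\vec q}$, and let $0<\epsilon\le1$.*

*(a) $E[\hat N]=N$ and $E[\hat D]=D$.*

*(b) Suppose $Z\ge16(c^2k-1)/\epsilon^2$, which holds in particular for $Z=\lceil4c^4k^4/\epsilon^2\rceil$. Then, with probability at least $3/4$, the outputs $\hat N$, $\hat D$ and $\hat N/\hat D$ are all $\epsilon$-accurate.*

*(c) Suppose $c$ is a constant and steps 1, 4 and 7 take polynomial time. Then Algorithm 1, with $Z=\lceil4c^4k^4/\epsilon^2\rceil$ or $Z=\lceil16c^2k/\epsilon^2\rceil$, is an unbiased FPRAS for $N$ and for $D$, and an FPRAS for $I_{\vec q}(F)$.*

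**Proof.** (a) Steps 3 and 4 produce each pair $(j,\vec v)$ with $\vec v\in S_j$ with probability $\pi(\vec v)/G$. A satisfying valuation $\vec v$ occurs in $n(\vec v)$ pairs, so
$$E[X_i]=\sum_{j}\sum_{\vec v\in S_j}\frac{f(\vec v)}{n(\vec v)}=N,\qquad E[Y_i]=\sum_{\vec w}f(\vec w)=D.$$

(b) Put $R=c^2k$. The original $Z$ is large enough because $4c^4k^4\ge4R^2\ge16(R-1)$.

Let $W$ be either $X_i/N$ or $Y_i/D$, and let $t$ be its smallest value. Then $E[W]=1$. By (1) and $1\le n(\vec v)\le k$, we have $0\le W-t\le(R-1)t$. Hence
$$\mathrm{Var}(W)\le E[(W-t)^2]\le(R-1)\,t\,E[W-t]=(R-1)\,t(1-t)\le\frac{R-1}4.$$

Each of $U=\hat N/N$ and $V=\hat D/D$ is an average of $Z$ independent copies of such a $W$. The total error $\Delta=|U-1|+|V-1|$ therefore satisfies
$$E[\Delta^2]\le2\,\mathrm{Var}(U)+2\,\mathrm{Var}(V)\le\frac{R-1}Z\le\frac{\epsilon^2}{16}.$$
By Markov's inequality applied to $\Delta^2$, we have $\Delta\le\epsilon/2$ with probability at least $3/4$. In that event $\hat N$ and $\hat D$ are $\epsilon$-accurate and $V\ge1/2$. The relative error of $\hat N/\hat D$ is then
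$$\left|\frac UV-1\right|=\frac{|U-V|}V\le2\Delta\le\epsilon.$$

(c) Only the running time remains. There are polynomially many iterations. Apart from steps 4 and 7, each one chooses an index and evaluates the clauses, $f$ and $\pi$. To evaluate $\pi(\vec v)$, run step 1 on the single clause that describes $\vec v$. □

The consequence drawn in [11] for conjunctive normal form follows as before. The negation of such a security is a DNF formula $F$, and under the same assumptions $1-\hat N/\hat D$ has additive error at most $\epsilon I_{\vec q}(F)\le\epsilon$ with probability at least $3/4$.

## 4 Marginal Probabilities under Pairwise Win Rates

A tournament is a complete binary tree whose leaves are $2^m$ teams. Each match $u$ has two branches, rooted at $u_0$ and $u_1$, and a variable $\mathbf x_u\in\{0,1\}$ naming the branch that supplies its winner. The input includes nonnegative win rates with $h(T,T')+h(T',T)=1$. The distribution proposed in [11] is
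$$\pi_h(\vec v)=\prod_{\text{matches }u}h(\text{winner of }u,\ \text{loser of }u).$$

For a partial valuation $\rho$, the *marginal* $\pi(\rho)$ is the total probability of the valuations that extend $\rho$. A clause is a partial valuation, so step 1 computes $k$ marginals. The recurrence below is Rule 1 of [11].

**Proposition 1** *Any marginal of $\pi_h$ can be computed with $O(4^m)$ arithmetic operations, which is quadratic in the number of teams.*

**Proof.** Fix $\rho$. For a node $u$ and a team $T$ in its subtree, consider the valuations of that subtree which agree with $\rho$ and make $T$ the winner of $u$. Let $M_u(T)$ be the sum, over these valuations, of the product of the win rates in the subtree. At a leaf, $M_u(T)=1$.

Let $u$ be a match and let $T$ lie in branch $\beta$. If $\rho$ sets $\mathbf x_u=1-\beta$, then $M_u(T)=0$. Otherwise each valuation counted consists of $\mathbf x_u=\beta$, a valuation of branch $\beta$ won by $T$, and a valuation of the other branch won by some $T'$. Thus
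$$M_u(T)=M_{u_\beta}(T)\sum_{T'\text{ in branch }1-\beta}h(T,T')\,M_{u_{1-\beta}}(T').$$
The marginal is $\sum_TM_u(T)$, where $u$ is the final. Each ordered pair of teams contributes a term at no more than one match, which gives the operation count. □

## 5 Sampling from Marginal Probabilities

For steps 4 and 7, [11] designs two samplers specific to tournaments. Both can be replaced by the standard reduction from sampling to counting [7].

**Proposition 2** *Let $\pi$ be positive, with marginals computable in polynomial time. Then $\pi(\cdot\mid\rho)$ can be sampled in polynomial time for every partial valuation $\rho$.*

**Proof.** Start from $\sigma=\rho$. While some variable is unassigned, take the first such variable $\mathbf x$ and extend $\sigma$ by $\mathbf x=\beta$ with probability $\pi(\sigma,\mathbf x=\beta)/\pi(\sigma)$, for $\beta\in\{0,1\}$. The probability of ending at a given extension $\vec v$ of $\rho$ is a telescoping product equal to $\pi(\vec v)/\pi(\rho)$. □

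Step 4 is the case $\rho=C_j$, and step 7 is the case of empty $\rho$. So the assumptions on these two steps in Theorem 1(c) follow from the one on step 1. Combining Theorem 1 with both propositions recovers the application in [11].

**Corollary 1** *If $\pi_h$ is a $c$-approximation to $I_{\vec q}$ for a known constant $c$, then Algorithm 1 with $\pi=\pi_h$ and $Z=\lceil16c^2k/\epsilon^2\rceil$ is an FPRAS for the price of every DNF security on the tournament.*

## 6 Future Work

The guarantee still depends on $\pi$ staying close to the prices, and a trade of $s$ shares can multiply $\max r/\min r$ by as much as $e^{|s|/b}$. It would be useful to know for which sequences of trades a tractable $\pi$ can be maintained with polynomially bounded $c$. By Theorem 1(b), that would be enough for polynomial-time approximate pricing.
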